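\documentclass{scrartcl}
\usepackage[top=2cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs, tabularx}
\usepackage[hidelinks]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ul}{\underline}
\newcommand{\Iineq}{I_{\mathrm{ineq}}}
\newcommand{\Ieq}{I_{\mathrm{eq}}}
\newcommand{\Xifin}{\Xi_{\mathrm{fin}}}
\newcommand{\Xifeas}{\Xi_{\mathrm{feas}}}
\newcommand{\CD}{\mathrm{CD}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{ex}[thm]{Example}

\title{A counting proof of convergence for adaptive discretization in constrained experimental design}
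\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\small\noindent
We give a short proof of the convergence and termination theorems of Schmid, Seufert, Schwientek, Seidel and K\"ufer for their adaptive discretization algorithm in constrained experimental design. The assumptions are unchanged. We split the design space, in advance, into finitely many cells and show that a point which violates the optimality condition by more than a given margin lies in a cell that the algorithm has not visited yet. Both theorems follow by counting cells. Compared to the original proof, ours needs no convergent subsequences of multipliers or added points and no passage to the limit in the optimality conditions. It also bounds the number of iterations, uniformly in all choices that the algorithm leaves open.
\end{abstract}

\section{Introduction}

Experiments for calibrating a model should be informative, and they usually have to respect limits on cost, time or yield as well. In optimal experimental design, these demands lead to problems of the form
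\begin{align} \label{eq:CD}
	\min_{\xi\in\Xi(X)} \Psi_0(\xi)
	\quad \text{s.t.} \quad
	\Psi_i(\xi) \le 0 \quad (i \in \Iineq), \qquad \Psi_i(\xi) = 0 \quad (i \in \Ieq).
\end{align}
Here $X$ is a compact space of candidate experiments and $\Xi(X)$ is the set of designs, that is, of Borel probability measures on $X$. The criterion $\Psi_0$ and the inequality constraint functions are convex and may take the value $\infty$, while the equality constraint functions are affine. See~\cite{FeLe} for background and~\cite{CoFe95, Ga86, MoZu02} for algorithms based on descent directions.
\smallskip

Schmid, Seufert, Schwientek, Seidel and K\"ufer~\cite{SSSSK} recently proposed an adaptive discretization algorithm for~\eqref{eq:CD}, building on the unconstrained algorithms from~\cite{YaBiTa13, ScSeBo}. Each iteration has two steps. The first step computes a saddle point $(\xi^k,\lambda^k)$ of the problem restricted to a finite set $X^k \subset X$. The second step adds to $X^k$ a point $x^k$ at which the sensitivity function $h_k$ of the Lagrangian at $(\xi^k,\lambda^k)$ approximately violates the $\eps$-optimality condition $h_k \ge -\eps$. The main result of~\cite{SSSSK} (Theorems~4.5 and~4.6) says that the special version of the algorithm, where $\eps = 0$, converges to the optimal value and accumulates only at optimal designs, and that the general version with $\eps > 0$ stops at an $\eps$-optimal design.
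\smallskip

In the present paper, we derive both theorems from one observation. For every $c > 0$, there is a finite partition of $X$ such that each $h_k$ varies by at most $c$ on each cell. Since $h_k \ge 0$ on $X^k$, we have the implication
\begin{align} \label{eq:idea}
	h_k(x^k) < -c \qquad \Longrightarrow \qquad \text{the cell of $x^k$ contains no point of $X^k$.}
\end{align}
So there are at most as many iterations with $h_k(x^k) < -c$ as there are cells.
\smallskip

Compared to the proof in~\cite{SSSSK}, which is the only earlier one we know of, this has three advantages. A first advantage is that~\eqref{eq:idea} concerns a single iterate. No limiting multiplier or limiting sensitivity function is constructed, and so the limit analysis that makes up most of the original proof is not needed. A second advantage is that discontinuous sensitivity functions cost only one sentence, because the cells may be arbitrary sets. A third advantage is that the count gives an iteration bound, which~\cite{SSSSK} does not provide. Arguments that separate the added points are well known in semi-infinite programming~\cite{FlGoWe, TuJaKa}, and Section~\ref{sec:comparison} says what we take from there and from~\cite{SSSSK}.
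\smallskip

The proof consists of Lemmas~\ref{lm:saddle}, \ref{lm:test}, \ref{lm:bounds} and~\ref{lm:count}, plus a few lines for each theorem. It assumes no result of~\cite{SSSSK}. We close by illustrating the iteration bound on an exponential growth model.

\section{Setting and preliminaries}

In this section, we state the assumptions of~\cite{SSSSK} and draw two elementary conclusions from them. Throughout, $X$ is a non-empty compact metric space, $\Iineq$ and $\Ieq$ are disjoint finite index sets not containing $0$, and $I := \Iineq \cup \Ieq$. We equip $\Xi(X)$ with the weak topology. It is then compact and metrizable, and the finitely supported designs are dense in it (Theorems~II.6.4 and~II.6.3 of~\cite{Parthasarathy}).
\smallskip

For a closed set $Y \subset X$, let $\Xi(Y)$ be the set of designs concentrated on $Y$ and let $\CD(Y)$ be problem~\eqref{eq:CD} with $\Xi(Y)$ in place of $\Xi(X)$. We write $\Xifeas(Y)$ for its feasible set and $\Xifin(Y)$ for the set of $\xi \in \Xi(Y)$ with $\Psi_i(\xi) < \infty$ for all $i \in \{0\} \cup I$. We also put
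\begin{align*}
	v^* := \inf_{\xi \in \Xifeas(X)} \Psi_0(\xi),
	\qquad
	\Psi := (\Psi_i)_{i \in I},
	\qquad
	\Lambda := [0,\infty)^{\Iineq} \times \R^{\Ieq},
	\qquad
	|\lambda| := \sum_{i \in I} |\lambda_i|.
\end{align*}
A design $\xi \in \Xifeas(X)$ is \emph{$\eps$-optimal} iff $\Psi_0(\xi) \le v^* + \eps$, and \emph{optimal} iff this holds with $\eps = 0$.

\subsection{Sensitivity functions and saddle points}

Let $\dom\Psi_i$ be the set on which $\Psi_i$ is finite. A function $\psi_i: \dom\Psi_i \times X \to \R$ is the \emph{sensitivity function} of $\Psi_i$ iff, for all $\xi \in \dom\Psi_i$ and $\eta \in \Xi(X)$, the function $\psi_i(\xi,\cdot)$ is $\eta$-integrable and
\begin{align} \label{eq:sensi}
	\lim_{t \searrow 0} \frac{\Psi_i((1-t)\xi + t\eta) - \Psi_i(\xi)}{t} = \int_X \psi_i(\xi,x) \d\eta(x).
\end{align}
The following condition combines Conditions~2.1 and~2.3 of~\cite{SSSSK}.

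\begin{cond} \label{cond:fcts}
\begin{itemize}
\item[(i)] For $i \in \{0\} \cup \Iineq$, the function $\Psi_i: \Xi(X) \to \R \cup \{\infty\}$ is convex and lower semicontinuous and has a sensitivity function $\psi_i$.
\item[(ii)] The function $\psi_0$ is continuous. For $i \in \Iineq$, either $\psi_i$ is continuous or $\psi_i(\xi,x) = g_i(x) - \Psi_i(\xi)$ with a bounded measurable $g_i: X \to \R$.
\item[(iii)] For $i \in \Ieq$, the function $\Psi_i: \Xi(X) \to \R$ is affine and continuous.
\end{itemize}
\end{cond}

For $i \in \Ieq$, the identity $\Psi_i(\eta) = \int_X \Psi_i(\delta_x) \d\eta(x)$ holds for finitely supported $\eta$ by affinity, and hence for all $\eta$ by continuity. So $\Psi_i$ has the continuous sensitivity function $\psi_i(\xi,x) = \Psi_i(\delta_x) - \Psi_i(\xi)$. For $\xi \in \Xifin(X)$ and $\lambda \in \Lambda$, we can thus define
\begin{align*}
	L(\xi,\lambda) := \Psi_0(\xi) + \lambda^\top \Psi(\xi)
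	\qquad \text{and} \qquad
	\psi^L(\xi,\lambda,x) := \psi_0(\xi,x) + \sum_{i \in I} \lambda_i \psi_i(\xi,x).
\end{align*}
A \emph{saddle point of $\CD(Y)$} is a pair $(\xi,\lambda) \in \Xifin(Y) \times \Lambda$ with
\begin{align} \label{eq:saddle}
	L(\xi,\mu) \le L(\xi,\lambda) \le L(\eta,\lambda)
	\qquad (\mu \in \Lambda,\ \eta \in \Xifin(Y)).
\end{align}

\begin{lm} \label{lm:saddle}
Assume Condition~\ref{cond:fcts} and let $(\xi,\lambda)$ be a saddle point of $\CD(Y)$, where $Y \subset X$ is finite. Then
\begin{itemize}
\item[(i)] $\xi$ solves $\CD(Y)$ and $L(\xi,\lambda) = \Psi_0(\xi)$,
\item[(ii)] $\psi^L(\xi,\lambda,\cdot) \ge 0$ on $Y$,
\item[(iii)] if $\eps \ge 0$ and $\psi^L(\xi,\lambda,\cdot) \ge -\eps$ on $X$, then $\xi$ is $\eps$-optimal.
\end{itemize}
\end{lm}

\begin{proof}
(i) The linear function $\mu \mapsto \mu^\top \Psi(\xi)$ attains its maximum over the cone $\Lambda$ at $\lambda$, so this maximum is $0$. Hence $\xi$ is feasible and $L(\xi,\lambda) = \Psi_0(\xi)$. Every feasible $\eta$ with $\Psi_0(\eta) < \infty$ lies in $\Xifin(X)$ and satisfies $L(\eta,\lambda) \le \Psi_0(\eta)$. So $\xi$ solves $\CD(Y)$ by the second inequality in~\eqref{eq:saddle}.
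\smallskip

(ii) Let $\eta \in \Xi(X)$. As the limits~\eqref{eq:sensi} are finite, $(1-t)\xi + t\eta$ lies in $\Xifin(X)$ for small $t > 0$, and
\begin{align} \label{eq:derivative}
	\lim_{t \searrow 0} \frac{L((1-t)\xi + t\eta,\lambda) - L(\xi,\lambda)}{t} = \int_X \psi^L(\xi,\lambda,x) \d\eta(x).
\end{align}
For $\eta = \delta_y$ with $y \in Y$, the quotients are non-negative by~\eqref{eq:saddle}.
\smallskip

(iii) Let $\eta \in \Xifeas(X)$ with $\Psi_0(\eta) < \infty$. By convexity, the quotients in~\eqref{eq:derivative} are at most $L(\eta,\lambda) - L(\xi,\lambda) \le \Psi_0(\eta) - \Psi_0(\xi)$. Their limit is at least $-\eps$, so $\Psi_0(\xi) \le \Psi_0(\eta) + \eps$.
\end{proof}

\subsection{The regularity condition}

The initial discretization is a non-empty finite set $X^0 \subset X$ with the following two properties (Condition~3.3 of~\cite{SSSSK}).

\begin{cond} \label{cond:reg}
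\begin{itemize}
\item[(i)] Some $\eta^0 \in \Xifin(X^0)$ satisfies $\Psi_i(\eta^0) < 0$ for $i \in \Iineq$ and $\Psi_i(\eta^0) = 0$ for $i \in \Ieq$.
\item[(ii)] There is no $\nu \in \R^{\Ieq} \setminus \{0\}$ with $\sum_{i \in \Ieq} \nu_i \Psi_i(\eta) \ge 0$ for all $\eta \in \Xi(X^0)$.
\end{itemize}
\end{cond}

We merge the two parts into a single inequality by moving $\eta^0$ slightly towards each point of $X^0$.

\begin{lm} \label{lm:test}
Assume Conditions~\ref{cond:fcts} and~\ref{cond:reg}. Then there are a number $r > 0$ and designs $\eta_x \in \Xifin(X^0)$, one for each $x \in X^0$, such that
\begin{align} \label{eq:test}
	\min_{x \in X^0} \lambda^\top \Psi(\eta_x) \le -r |\lambda| \qquad (\lambda \in \Lambda).
\end{align}
\end{lm}

\begin{proof}
Put $\eta_x := (1-t)\eta^0 + t\delta_x$. By~\eqref{eq:sensi}, we can fix $t \in (0,1]$ so small that $\eta_x \in \Xifin(X^0)$ and $\Psi_i(\eta_x) < 0$ for all $x \in X^0$ and $i \in \Iineq$. For $\lambda \in \Lambda \setminus \{0\}$, consider
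\begin{align*}
	\lambda^\top \Psi(\eta_x) = \sum_{i \in \Iineq} \lambda_i \Psi_i(\eta_x) + t \sum_{i \in \Ieq} \lambda_i \Psi_i(\delta_x).
\end{align*}
If $(\lambda_i)_{i \in \Ieq} = 0$, the first sum is negative and the second vanishes. Otherwise, the first sum is non-positive, and the second is negative for some $x \in X^0$ by Condition~\ref{cond:reg}~(ii) and affinity. So the left-hand side of~\eqref{eq:test} is negative on the compact set $\{\lambda \in \Lambda: |\lambda| = 1\}$. As it is continuous and positively homogeneous in $\lambda$, the claim follows.
\end{proof}

Under Conditions~\ref{cond:fcts} and~\ref{cond:reg}, the sublevel set
\begin{align*}
	S := \{\xi \in \Xifeas(X): \Psi_0(\xi) \le \Psi_0(\eta^0)\} \subset \Xifin(X)
\end{align*}
contains $\eta^0$ and is closed in $\Xi(X)$, hence compact. In particular, $\Psi_0$ attains its minimum on $S$, and so $v^*$ is finite.

\section{Adaptive discretization algorithm}

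In this section, we recall the algorithm and relate our analysis to earlier ones. We state the general version (Algorithm~3.2 of~\cite{SSSSK}).

\begin{algo} \label{algo}
Input: the set $X^0$ and tolerances $\ul{\delta}_k > 0$ and $\eps \ge 0$. For $k = 0,1,2,\dots$, do the following.
\begin{itemize}
\item[1.] Choose a saddle point $(\xi^k,\lambda^k)$ of $\CD(X^k)$ and put $h_k := \psi^L(\xi^k,\lambda^k,\cdot)$.
\item[2.] Run any finite search for a point $x^k \in X$ with $h_k(x^k) < -\eps$. If the search fails, choose $x^k \in X$ with
\begin{align} \label{eq:approx-min}
	h_k(x^k) - \ul{\delta}_k \le \inf_{x \in X} h_k(x)
\end{align}
and terminate in case $h_k(x^k) - \ul{\delta}_k \ge -\eps$. Unless the algorithm has terminated, put $X^{k+1} := X^k \cup \{x^k\}$.
\end{itemize}
\end{algo}

The \emph{special algorithm} (Algorithm~3.1 of~\cite{SSSSK}) is the case where $\eps = 0$ and the search returns nothing, so that~\eqref{eq:approx-min} holds in every iteration.

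\subsection{Well-definedness}

For completeness, we check that both steps can always be carried out (compare Lemma~3.4 of~\cite{SSSSK}). We use the separation theorem in the following form: if a non-empty convex set $C \subset \R^n$ does not contain $0$, then some $\nu \ne 0$ satisfies $\nu^\top z \ge 0$ for all $z \in C$ (Theorem~11.3 of~\cite{Rockafellar}).

\begin{lm} \label{lm:well-defined}
Assume Conditions~\ref{cond:fcts} and~\ref{cond:reg}. Then in every iteration of Algorithm~\ref{algo}, a saddle point of $\CD(X^k)$ and a point satisfying~\eqref{eq:approx-min} exist.
\end{lm}

\begin{proof}
A minimizer $\xi$ of $\Psi_0$ on the non-empty compact set $S \cap \Xi(X^k)$ solves $\CD(X^k)$. Hence the convex set
\begin{align*}
	\big\{ \big(\Psi_0(\eta) - \Psi_0(\xi) + s_0,\ \Psi(\eta) + s\big): \eta \in \Xifin(X^k),\ s_0 > 0,\ s \in [0,\infty)^{\Iineq} \times \{0\}^{\Ieq} \big\}
\end{align*}
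does not contain $0$. Let $\nu = (\kappa,\lambda) \ne 0$ be a separating vector. Large values of $s_0$ and $s$ show that $\kappa \ge 0$ and $\lambda \in \Lambda$, and small ones show that
\begin{align*}
	\kappa \big(\Psi_0(\eta) - \Psi_0(\xi)\big) + \lambda^\top \Psi(\eta) \ge 0 \qquad (\eta \in \Xifin(X^k)).
\end{align*}
Now~\eqref{eq:test} excludes $\kappa = 0$, so we may take $\kappa = 1$. Then $L(\xi,\mu) \le \Psi_0(\xi) \le L(\eta,\lambda)$ for all $\mu \in \Lambda$ and $\eta \in \Xifin(X^k)$. The choice $(\eta,\mu) = (\xi,\lambda)$ gives $L(\xi,\lambda) = \Psi_0(\xi)$, and so $(\xi,\lambda)$ is a saddle point. Finally, \eqref{eq:approx-min} can be satisfied because $h_k$ is bounded and $\ul{\delta}_k > 0$.
\end{proof}

\subsection{Comparison with known convergence proofs} \label{sec:comparison}

Our proof shares its standard first-order facts with~\cite{SSSSK}. The formula for the sensitivity functions of the equality constraints is their Lemma~2.6, and our Lemma~\ref{lm:saddle} reproves what we need of their Lemmas~2.9, 2.10 and~4.2 and Corollary~2.11. After that, the proofs differ. In~\cite{SSSSK}, the sensitivity functions of two iterations $k_l < k_{l+1}$ are compared at one point $x^{k_l}$. This requires a subsequence along which designs, multipliers, added points and sensitivity values all converge. Optimality is then verified at the limit. We compare the values of one sensitivity function at two points and estimate the optimality gap of the iterate itself. Table~\ref{tab} lists the steps that are saved.
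\smallskip

\begin{table}[ht]
\caption{Steps of the two proofs beyond the common first-order facts}
\label{tab}
\begin{tabularx}{\linewidth}{XX}
\toprule
Proof in~\cite{SSSSK} & Proof given here \\
\midrule
Continuity or integral representation of the criterion and the inequality constraint functions (Lemma~4.1) & not needed \\
\midrule
Boundedness of the multipliers along a subsequence, by a limit argument in three parts (Lemma~4.3) & explicit bound for all $k$, by inserting~\eqref{eq:test} into~\eqref{eq:saddle} \\
\midrule
Jointly convergent subsequences (Lemma~4.3) & one finite partition of $X$ \\
\midrule
Complementarity in the limit (Lemma~4.4) & not needed \\
\midrule
Non-negativity of the limiting sensitivity function (Lemma~4.4) & not needed \\
\bottomrule
\end{tabularx}
\end{table}

Both of our ingredients have precedents. Bounding multipliers by evaluating the Lagrangian at a Slater point is classical, see~\cite{NeOz09} for instance. Lemma~\ref{lm:test} adapts this device to equality constraints and extended real values. The separation of added points comes from the analysis of exchange methods for semi-infinite programs, such as the method of~\cite{BlFa76}. Flinth, de Gournay and Weiss~\cite{FlGoWe} (proof of Theorem~3.1) compare equicontinuous dual certificates at two nearby added points, as part of a subsequence argument. For Lipschitz continuous constraints, Mutapcic and Boyd~\cite{MuBo09} (Section~5.2) count iterations by a packing argument in the decision space, and Turan, J\"aschke and Kannan~\cite{TuJaKa} (Theorem~6) count them in the index set. The latter argument is the closest to our Lemma~\ref{lm:count}. For unconstrained design, iteration bounds are given in~\cite{ScSeBo}. What we add is the observation that such a count, made with arbitrary cells instead of balls, applies under the assumptions of~\cite{SSSSK} and replaces the limit analysis there.

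\section{Convergence and termination results}

In this section, we prove the two theorems. We first confine all iterates to fixed compact sets.

\begin{lm} \label{lm:bounds}
Assume Conditions~\ref{cond:fcts} and~\ref{cond:reg}. Then in every run of Algorithm~\ref{algo}, the values $\Psi_0(\xi^k)$ are non-increasing and
\begin{align*}
	\xi^k \in S
	\qquad \text{and} \qquad
	|\lambda^k| \le R := \frac{1}{r} \Big( \max_{x \in X^0} \Psi_0(\eta_x) - v^* \Big).
\end{align*}
\end{lm}

\begin{proof}
By Lemma~\ref{lm:saddle}~(i), $\xi^k$ solves $\CD(X^k)$. The sets $\Xifeas(X^k)$ increase and contain $\eta^0$, which gives the monotonicity and $\xi^k \in S$. Since $\eta_x \in \Xifin(X^k)$, the inequalities~\eqref{eq:saddle} and~\eqref{eq:test} give
\[
	v^* \le \Psi_0(\xi^k) = L(\xi^k,\lambda^k) \le \min_{x \in X^0} L(\eta_x,\lambda^k) \le \max_{x \in X^0} \Psi_0(\eta_x) - r|\lambda^k|. \qedhere
\]
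\end{proof}

With these bounds, we can carry out the count announced in~\eqref{eq:idea}.

\begin{lm} \label{lm:count}
Assume Conditions~\ref{cond:fcts} and~\ref{cond:reg}. Then for every $c > 0$ there is an integer $N(c)$, depending only on $c$, $X^0$ and the problem~\eqref{eq:CD}, such that every run of Algorithm~\ref{algo} has at most $N(c)$ iterations with $h_k(x^k) < -c$.
\end{lm}

\begin{proof}
Put $\gamma := c/(1+R)$. For each $i \in \{0\} \cup I$, we can partition $X$ into finitely many cells such that
\begin{align*}
	|\psi_i(\xi,x) - \psi_i(\xi,y)| \le \gamma \qquad (\xi \in S,\ x \text{ and } y \text{ in the same cell}).
\end{align*}
Indeed, if $\psi_i$ is continuous, it is uniformly continuous on the compact set $S \times X$, and cells of small diameter will do. Otherwise the difference equals $g_i(x) - g_i(y)$, and we take the finitely many level sets of $\lfloor g_i/\gamma \rfloor$.
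\smallskip

Pass to the common refinement of these partitions and let $N(c)$ be its number of cells. By Lemma~\ref{lm:bounds}, each $h_k$ varies by at most $(1+|\lambda^k|)\gamma \le c$ on each cell. So if $h_k(x^k) < -c$, then $h_k < 0$ on the whole cell of $x^k$. But $h_k \ge 0$ on $X^k$ by Lemma~\ref{lm:saddle}~(ii), and therefore this cell contains none of the points $x^0,\dots,x^{k-1}$. Hence the points $x^k$ with $h_k(x^k) < -c$ lie in different cells for different $k$.
\end{proof}

We now obtain the convergence result (Theorem~4.5 of~\cite{SSSSK}).

\begin{thm} \label{thm:convergence}
Assume Conditions~\ref{cond:fcts} and~\ref{cond:reg} and consider a run of the special algorithm with $\ul{\delta}_k \to 0$.
\begin{itemize}
\item[(i)] If the run terminates, its last iterate is an optimal design for~\eqref{eq:CD}.
\item[(ii)] If it does not terminate, then $\Psi_0(\xi^k) \searrow v^*$. Moreover, $(\xi^k)$ has accumulation points, and all of them are optimal designs for~\eqref{eq:CD}.
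\end{itemize}
\end{thm}

\begin{proof}
(i) At termination, \eqref{eq:approx-min} gives $h_k \ge 0$ on $X$, and Lemma~\ref{lm:saddle}~(iii) applies.
\smallskip

(ii) Let $c > 0$. By Lemma~\ref{lm:count} and~\eqref{eq:approx-min}, we have $h_k \ge -c-\ul{\delta}_k$ on $X$ for all but at most $N(c)$ indices $k$. With the same exceptions, Lemma~\ref{lm:saddle}~(iii) gives
\begin{align*}
	v^* \le \Psi_0(\xi^k) \le v^* + c + \ul{\delta}_k.
\end{align*}
So $\Psi_0(\xi^k) \to v^*$, and the convergence is monotone by Lemma~\ref{lm:bounds}. The iterates lie in the compact set $S$. Hence accumulation points exist and are feasible, and by lower semicontinuity their criterion value is at most $v^*$.
\end{proof}

The same count gives the termination result (Theorem~4.6 of~\cite{SSSSK}), along with a bound on the last iteration index.

\begin{thm} \label{thm:termination}
Assume Conditions~\ref{cond:fcts} and~\ref{cond:reg} and let $\eps > 0$ and $\limsup_{k\to\infty} \ul{\delta}_k < \eps$. Then every run of Algorithm~\ref{algo} terminates, and its last iterate $\xi^{k^*}$ is an $\eps$-optimal design for~\eqref{eq:CD}. Moreover, if $c > 0$ and $k_0 \in \N_0$ are such that $\ul{\delta}_k \le \eps - c$ for all $k \ge k_0$, then
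\begin{align*}
	k^* \le k_0 + N(c).
\end{align*}
\end{thm}

\begin{proof}
Such $c$ and $k_0$ exist by assumption. Whether or not the search succeeds, every non-terminal iteration $k \ge k_0$ satisfies $h_k(x^k) < -\eps + \ul{\delta}_k \le -c$. By Lemma~\ref{lm:count}, there are at most $N(c)$ such iterations. At termination, \eqref{eq:approx-min} gives $h_{k^*} \ge -\eps$ on $X$, and Lemma~\ref{lm:saddle}~(iii) applies.
\end{proof}

\section{Application example}

In this section, we exhibit the cells for a problem with a discontinuous sensitivity function.

\begin{ex}
We take the exponential growth problem from Example~5.2 of~\cite{SSSSK}, but on the whole interval $X := [-1,1]$ instead of a grid. With $u(x) := \e^{3x}(1,x)^\top$ and $M(\xi) := \int_X u u^\top \d\xi$, it reads
\begin{align*}
	\min_{\xi \in \Xi(X)} -\log\det M(\xi)
	\quad \text{s.t.} \quad
	\Psi_1(\xi) := \xi((0,1]) - \tfrac{1}{10} \le 0,
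	\quad
	\Psi_2(\xi) := \int_X x \d\xi(x) + \tfrac{1}{2} = 0.
\end{align*}
Condition~\ref{cond:fcts} holds with $\psi_0(\xi,x) = 2 - u(x)^\top M(\xi)^{-1} u(x)$ and $g_1 = 1_{(0,1]} - \frac{1}{10}$, where $\Psi_1$ is lower semicontinuous because $(0,1]$ is open in $X$. Condition~\ref{cond:reg} holds with $X^0 := \{-1,0\}$ and $\eta^0 := (\delta_{-1} + \delta_0)/2$, because $M(\eta^0)$ is invertible, $\Psi_1(\eta^0) = -\frac{1}{10}$ and $\Psi_2(\delta_0) = -\Psi_2(\delta_{-1}) = \frac{1}{2}$.
\smallskip

Since $M(\xi)^{-1}$ is bounded on the compact set $S$, the functions $\psi_0(\xi,\cdot)$ and $\psi_2(\xi,\cdot)$ with $\xi \in S$ have a common Lipschitz constant $\ell$. The function $g_1$ is constant on $[-1,0]$ and on $(0,1]$. Cutting each of these intervals into $\lceil \ell(1+R)/c \rceil$ pieces of equal length thus gives cells as in Lemma~\ref{lm:count}. If $\ul{\delta}_k \le \eps/2$ for all $k$, Theorem~\ref{thm:termination} yields
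\begin{align*}
	k^* \le 2 \lceil 2\ell(1+R)/\eps \rceil
\end{align*}
for every search routine and every choice of saddle points. $\blacktriangleleft$
\end{ex}

\end{document}
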